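# Learning the Optimal Policy among Multiple Treatments under Bounded Confounding: Small-Support Instruments in Logit-Type Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy that maximizes worst-case welfare under a sensitivity model need not approach the truly optimal policy. We show that a bound on confounding, combined with an instrument of small support, closes this gap for any fixed number $d$ of unordered treatments. We assume bounded outcomes, a valid instrument, and multinomial logit choices in which an unknown function of the instrument and a bounded confounder enter additively. The propensity vector needs a density bounded below only on an arbitrarily small simplex. For policy classes of VC dimension $V$ that shatter order $V$ cells, the minimax regret in true welfare is then $(V/n)^{\omega/2}$ up to logarithms, where $\omega\in(0,1)$ is a harmonic measure in an explicit ellipse. A doubly robust policy attains this rate with $o(n^{-1/4})$ nuisance errors. When the propensity score and its distribution are known, one policy attains the rate without knowing the sensitivity parameter. It also has polynomial regret in a nonparametric class of analytic choice models. With fewer than $d-1$ instruments, polynomial regret is impossible for almost every translate of any analytic first stage.

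*JEL codes*: C14, C26, C35, C44

*Keywords*: Policy Learning, Sensitivity Analysis, Instrumental Variables, Multi-Valued Treatments

## 1 Introduction

Agencies often choose among several programs using data in which participants sorted themselves. A child may attend Head Start, another preschool, or none, and the family traits behind that choice also affect achievement.

One response is to bound the hidden selection. Jin, Xu, Zheng and Zhou (2025) do so with the marginal sensitivity model (MSM) of Tan (2006). For two treatments, they learn the max-min policy at the rate $\sqrt{V/n}$. That guarantee concerns worst-case welfare, and the loss in true welfare can persist in any sample size. They name multi-valued treatments and the choice of the sensitivity parameter as open directions.

A second response is to use an instrument. The marginal treatment effect approach identifies true welfare if the instrument can push everyone into each treatment (Heckman, Urzua and Vytlacil, 2008; Sasaki and Ura, 2024). Few instruments can.

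Jin et al. connect the two approaches by using instrumental variable (IV) bounds to calibrate their sensitivity parameter. This paper asks whether the two kinds of information can be combined to learn the truly optimal policy. In logit-type choice models they can, because the sensitivity parameter controls how far outcome regressions can be extrapolated in the propensity score.

### 1.1 Main Contributions

All results assume bounded outcomes and a valid instrument. The upper bounds also assume that the propensity vector has a density bounded below on some small simplex.

First, we find the minimax regret, up to logarithms, in a multinomial logit model with a bounded confounder (Theorems 4.1 and 4.2). The law of the confounder, the effect of the instrument on each treatment, and all dependence on covariates are unknown. If the choice model is misspecified by at most $\eta$, the rate is $(\eta+\sqrt{V/n})^{\omega}$ for sufficiently rich policy classes and sufficiently accurate nuisance estimates.

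Second, when the design is known, the policymaker needs neither the sensitivity parameter nor the exact logit form (Theorem 4.3). One policy attains the optimal exponent for every value of the parameter. It keeps a polynomial rate in a class of analytic choice models that allows the instrument to interact with the confounder.

Third, we prove an order condition (Theorem 4.4). With fewer than $d-1$ instruments and an analytic first stage, regret generically decays more slowly than every power of $n$, however weak the confounding.

### 1.2 Related Literature

Kitagawa and Tetenov (2018) and Athey and Wager (2021) obtain $\sqrt{V/n}$ regret when welfare is regularly identified. Kallus and Zhou (2021), Hess et al. (2025) and Jin et al. (2025) optimize bounds under the MSM. Hruza et al. (2026) treat categorical treatments under partial identification.

The closest model is that of Olivas-Martinez and Tchetgen Tchetgen (2026). They impose the MSM within the strata of a discrete instrument and derive sharp bounds for a binary treatment. We assume more about choices and obtain vanishing regret. Other work on limited support uses parametric marginal treatment effects (Brinch, Mogstad and Wiswall, 2017) or reports bounds (Mogstad, Santos and Torgovitsky, 2018; Tan, Blanchet and Syrgkanis, 2026). Wang and Tchetgen Tchetgen (2018) obtain identification by excluding interactions on the additive scale.

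Several tools are borrowed. Fox et al. (2012) use analyticity to identify random-coefficient logit models with a linear index in observed regressors. Our index is unknown, so we invert the share map, which is a matrix scaling problem. Local holomorphy of such scalings is known (Peyré, 2025, Theorem 8.43). Our global argument uses the complex cone of Rugh (2010). Power laws for noisy analytic continuation are classical (see Demanet and Townsend, 2019; Trefethen, 2020). The weights follow Donoho (1994), the adaptation follows Lepskii (1990), and the lower bounds use the fine-stratification device of Robins and Ritov (1997).

## 2 Problem Statement and Preliminaries

We observe $n$ independent copies of $(X,Z,A,Y)$, with covariates $X$, instrument $Z$, treatment $A\in\{1,\dots,d\}$ and outcome $Y=Y(A)$. Throughout, $d\ge2$ and $|Y(a)|\le1$.

Let $\Delta\subset\mathbb R^d$ be the probability simplex and $\iota_a$ its $a$-th vertex. With $U$ an unobserved confounder, let $e_o(X,Z,U)\in\Delta$ be the law of $A$ given $(X,Z,U)$. The nominal propensity vector $P=e(X,Z)$ is the law of $A$ given $(X,Z)$. Write $m_a(X,Z)=\mathbb E[Y\mathbb 1\{A=a\}\mid X,Z]$.

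**Example 1 (Preschool choice).** Let $d=3$, and let $Z$ record a randomized transport subsidy and the intensity of outreach. Each may affect the appeal of every option in an unknown way, and may move enrollment by only a few percentage points.

### 2.1 The Sensitivity Model

**Assumption 2.1 (Valid instrument).** $Z\perp U\mid X$ and $(Y(1),\dots,Y(d))\perp(A,Z)\mid X,U$.

Let $\sigma_a(v)=e^{v_a}/\sum_be^{v_b}$. Fix $\Gamma>1$ and $\eta\ge0$.

**Assumption 2.2 (Bounded confounding).** There are $\mathbb R^d$-valued functions $g(x,z)$ and $h(x,u)$ such that
$$h_a(x,u)-h_b(x,u)-h_a(x,u')+h_b(x,u')\le\log\Gamma\quad\text{for all }a,b,x,u,u',$$
and $\mathbb E\|e_o(X,Z,U)-\sigma(g(X,Z)+h(X,U))\|_1\le\eta$.

**Remark 2.1.** For $d=2$ and $\eta=0$, this is the model of Rosenbaum (2002) with the same confounder at every instrument value. Given the additive form, the MSM with parameter $\Lambda$ implies the bound with $\Gamma=\Lambda^2$ for two treatments and $\Gamma=\Lambda^4$ in general. Conversely, the bound implies the MSM with $\Lambda=\Gamma$. Additivity is a substantive restriction, and $\eta$ measures its failure.

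We also consider a wider class of perturbed-utility models, in the spirit of Fudenberg, Iijima and Strzalecki (2015). Complex neighborhoods of $\Delta$ are taken within $\{p\in\mathbb C^d:\sum_ap_a=1\}$.

**Assumption 2.3 (Unknown analytic choice model).** For some functions $g$ and $\Phi$,
$$e_o(x,z,u)=\operatorname*{argmax}_{s\in\Delta}\Big\{\langle g(x,z),s\rangle-\sum_as_a\log s_a-\Phi(x,u;s)\Big\}.$$
Each $\Phi(x,u;\cdot)$ is convex on $\Delta$ and extends holomorphically, with modulus at most $M$, to the complex $\rho$-neighborhood of $\Delta$.

Linear $\Phi$ gives the logit model. Nonlinear $\Phi$ allows other substitution patterns and lets the effect of the instrument on the log odds depend on $U$.

### 2.2 Policy Learning

A policy maps covariates to $\Delta$. For a policy class $\Pi$, define
$$W(\pi)=\mathbb E\sum_a\pi_a(X)Y(a),\qquad \mathrm{Reg}(\pi)=\sup_{\pi'\in\Pi}W(\pi')-W(\pi).$$
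Both are evaluated under the true distribution.

## 3 Identification

### 3.1 Identification of Welfare

Put $R=(\Gamma+1)/(\Gamma-1)$ and
$$D_\Gamma=\Big\{p\in\mathbb C^d:\sum_ap_a=1,\ \|p\|_1<R\Big\}.$$
Let $\mathcal B_\Gamma$ be the set of holomorphic functions on $D_\Gamma$ that are real at real points and have modulus at most one.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, there are functions $\mu_a(x,\cdot)\in\mathcal B_\Gamma$ such that
$$\mu_a(X,\iota_a)=\mathbb E[Y(a)\mid X],\qquad \mathbb E\big|m_a(X,Z)-P_a\,\mu_a(X,P)\big|\le2\Gamma\eta.\tag{3.1}$$

When $\eta=0$, $\mu_a(x,p)$ is the mean outcome of those who choose $a$ when the shares are $p$. At $p=\iota_a$ everyone chooses $a$, so there is no selection.

**Theorem 3.2.** Under Assumptions 2.1 and 2.3, (3.1) holds with $\eta=0$ and $\mu_a(x,\cdot)\in2\mathcal B_\Gamma$, for some finite $\Gamma$ depending only on $(d,\rho,M)$.

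**Assumption 3.1 (Local variation).** Let $S=\{p\in\Delta:p_a\ge\kappa_a\text{ for all }a\}$, where $\kappa_a>0$ and $\sum_a\kappa_a<1$. Given $X=x$, the law of $P$ restricted to $S$ has a Lebesgue density $\nu(p\mid x)\ge c_0>0$.

Every nonempty open subset of $\Delta$ contains such an $S$. When $\eta=0$, the data determine $\mu_a(x,\cdot)$ on $S$. The identity theorem then identifies $W(\pi)$ for every policy.

To measure the stability of this extrapolation, define an ellipse and an interval:
$$E_\Gamma=\{s\in\mathbb C:|s|+|1-s|<R\},\qquad I_a=\Big[\kappa_a,\ 1-\sum_{b\ne a}\kappa_b\Big].$$
Let $u_a$ be harmonic on $E_\Gamma\setminus I_a$, with boundary values $1$ on $I_a$ and $0$ on $\partial E_\Gamma$. Set
$$\omega=\omega(\Gamma)=\min_au_a(1)\in(0,1).$$

**Remark 3.1.** Let $G_a$ be the Green function of $\mathbb C\setminus I_a$ with pole at infinity. By the maximum principle,
$$1-\frac{G_a(1)}{\min_{\partial E_\Gamma}G_a}\le u_a(1)\le1-\frac{G_a(1)}{\max_{\partial E_\Gamma}G_a}.$$
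Hence $\omega\to1$ as $\Gamma\downarrow1$. For $d=2$, $I_a=[0.1,0.9]$ and $\Gamma=4$, these bounds give $0.45<\omega<0.5$.

### 3.2 Doubly Robust Scores

Consider Lipschitz functions $k$ on $\Delta$ that vanish outside $S$. Let $L(k)$ be the Lipschitz constant for $\|\cdot\|_1$, and put
$$b_a(k)=\sup_{\varphi\in\mathcal B_\Gamma}\Big|\varphi(\iota_a)-\int k\varphi\,dp\Big|.$$
For $\delta\in(0,1]$, let $k_a$ minimize $b_a(k)+\delta L(k)$. This convex problem involves no data, and a minimizer exists by the Arzelà–Ascoli theorem. Let $\Omega_\Gamma(\delta)$ be the largest of the $d$ minimum values.

**Lemma 3.1.** We have $\delta/2\le\Omega_\Gamma(\delta)\le C\delta^\omega\log^{2d}(e/\delta)$, where $C$ depends only on $S$ and an upper bound for $\Gamma$.

Given estimates $\hat e$, $\hat\nu$ and $\hat\mu_a$, write $\hat P=\hat e(X,Z)$ and $\hat f_a(x,p)=p_a\hat\mu_a(x,p)$. Let $\hat\alpha_a(x,p)=k_a(p)/(p_a\hat\nu(p\mid x))$ on $S$, and zero elsewhere. The score for treatment $a$ is
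$$\psi_a=\hat\mu_a(X,\iota_a)+\hat\alpha_a(X,\hat P)\Big[Y\mathbb 1\{A=a\}-\hat f_a(X,\hat P)-D_p\hat f_a(X,\hat P)(\iota_A-\hat P)\Big].$$
The derivative term removes the first-order effect of estimating $P$.

## 4 Algorithm and Performance Guarantees

### 4.1 Algorithm

**Algorithm 1 (given $\Gamma$ and $\delta$).**

1. Compute $k_1,\dots,k_d$.
2. Divide the sample into a fixed number of equal folds. Evaluate the scores in each fold with nuisance estimates from the others.
3. Return a maximizer $\hat\pi\in\Pi$ of $\hat W(\pi)=n^{-1}\sum_i\sum_a\pi_a(X_i)\psi_{a,i}$.

Maximizing to within $1/n$ does not change any result.

### 4.2 Assumptions about the Policy Class

**Assumption 4.1.** Each class $\{\pi_a:\pi\in\Pi\}$ is pointwise measurable and VC-subgraph with dimension at most $V$, where $V\ge1$.

We say that $\Pi$ *shatters $V$ cells* if there are $V$ disjoint sets, each carrying a nonatomic probability measure, such that $\Pi$ realizes every assignment of one treatment to each set. Trees with $V$ leaves over a continuous covariate have this property.

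### 4.3 Nuisance Estimators and Uniform Error

**Assumption 4.2.** The estimates satisfy $\hat e\in\Delta$ and $\hat\mu_a(x,\cdot)\in\mathcal B_\Gamma$. On $S$, $\hat\nu(\cdot\mid x)$ is at least $c_0$ and is $(1/c_0)$-Lipschitz. For a new observation, averaging also over the training folds,
$$\mathbb E\|\hat P-P\|_1^2\le\varepsilon_e^2,\qquad \mathbb E\big[(\hat\nu-\nu)^2(P\mid X)\mathbb 1\{P\in S\}\big]\le\varepsilon_\nu^2,$$
$$\mathbb E\big(\hat f_a(X,P)-m_a(X,Z)\big)^2\le\varepsilon_m^2.$$

Put $\varepsilon=\varepsilon_e^2+\varepsilon_m(\varepsilon_e+\varepsilon_\nu)$. These errors are measured only where data are observed.

We call the design *known* if $e$ and $\nu$ are known and $\nu$ meets the Lipschitz condition. We then use them with $\hat\mu_a=0$, so that $\varepsilon=0$.

**Lemma 4.1.** Suppose (3.1) holds with $\mu_a(x,\cdot)\in2\mathcal B_\Gamma$, and Assumptions 3.1, 4.1 and 4.2 hold. There is a computable $C_0$, depending only on $S$, $c_0$ and the number of folds, with the following properties.

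1. If $\eta+\varepsilon+\sqrt{V/n}\le\delta\le1$, then $\mathbb E\sup_\Pi|\hat W-W|\le C_0\Gamma^2\Omega_\Gamma(\delta)$.
2. If the design is known and $\eta+\sqrt{(V+\log n)/n}\le\delta\le1$, then $\sup_\Pi|\hat W-W|\le C_0\Gamma^2\Omega_\Gamma(\delta)$ with probability at least $1-n^{-2}$.

### 4.4 Regret Bounds

The constants below do not depend on $n$, $V$, $\eta$ or $\delta$.

**Theorem 4.1.** Under Assumptions 2.1, 2.2, 3.1, 4.1 and 4.2, if $\eta+\varepsilon+\sqrt{V/n}\le\delta\le1$, then Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le C\delta^\omega\log^{2d}(e/\delta).$$

If the nuisance errors are $o(n^{-1/4})$, one may take $\delta=\eta+2\sqrt{V/n}$ for large $n$. The exponent cannot be improved.

**Theorem 4.2.** Suppose $\Pi$ shatters $V$ cells. Let $Z=P$ be independent of $X$, with any known law supported on $S$, such as the uniform law. There are $c,\delta_0>0$ such that, whenever $\delta=\eta+\sqrt{V/n}\le\delta_0$,
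$$\inf_{\hat\pi}\ \sup\ \mathbb E\,\mathrm{Reg}(\hat\pi)\ge c\,\delta^\omega\log^{-5}(e/\delta).$$
The infimum is over all learning rules. The supremum is over distributions with this design that satisfy Assumptions 2.1 and 2.2.

The next procedure does not take $\Gamma$ as an input.

**Algorithm 2 (known design, given $\eta$).**

1. Set $\delta=\min\{1,\eta+\sqrt{(V+\log n)/n}\}$, $N=\lceil\log n\rceil$, and $\Gamma_j=1+j/N$ for $1\le j\le N^2$.
2. Compute $\hat W_j$ using $\Gamma_j$, and put $r_j=C_0\Gamma_j^2\Omega_{\Gamma_j}(\delta)$.
3. Find the smallest $\hat\jmath$ such that $\sup_\Pi|\hat W_i-\hat W_l|\le r_i+r_l$ for all $i,l\ge\hat\jmath$.
4. Among $i\ge\hat\jmath$, choose one with the smallest $r_i$, and maximize $\hat W_i$ over $\Pi$.

**Theorem 4.3.** Suppose the design is known, $n\ge2$, and Assumptions 2.1, 3.1 and 4.1 hold.

1. For every $\Gamma>1$, under Assumption 2.2, Algorithm 2 has expected regret at most $C_\Gamma\delta^{\omega(\Gamma)}\log^{2d}(e/\delta)$.
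2. Under Assumption 2.3, Algorithm 2 with $\eta=0$ has expected regret at most $C((V+\log n)/n)^{\gamma}$. Here $\gamma>0$ depends only on $S$, $\rho$ and $M$.

Assumption 3.1 requires variation in $d-1$ directions. For analytic first stages, this is generically necessary for a polynomial rate.

**Theorem 4.4.** Let $\Gamma>1$, $\eta=0$ and $1\le d_Z<d-1$, and suppose $\Pi$ shatters one cell. Let $e^\circ$ be real-analytic near $[0,1]^{d_Z}$ and map this cube into the interior of $\Delta$. Let $Z\in[0,1]^{d_Z}$ be independent of $X$, and let $P=e^\circ(Z)+v$ with $\sum_av_a=0$. For Lebesgue-almost every sufficiently small $v$, and all large $n$, the minimax regret under Assumptions 2.1 and 2.2 is at least
$$\exp\big\{-C(\log n)^{d_Z/(d-1)}\log\log n\big\}.$$
This holds even if $e^\circ$, $v$ and the law of $Z$ are known.

## 5 Concluding Remarks

In the choice models studied here, bounded confounding can replace large instrument support. Under logit choice, the sensitivity parameter sets the speed at which the optimal policy is learned, and with a known design it need not be chosen.

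The results have limits. The exponent can be small, and discrete instruments do not satisfy Assumption 3.1. The exponent is exact for logit designs supported on $S$. For larger supports, and under Assumption 2.3, we prove only upper bounds. The lower bounds use unrestricted dependence on a continuous covariate, so faster rates may be possible with discrete covariates or smoothness. We have not studied numerical performance.

## Appendix A. Proofs for Results in the Main Text

The pairing $\langle w,\tau\rangle=\sum_aw_a\tau_a$ is bilinear. For $p\in\Delta$, the set $D_\Gamma$ contains the complex $\ell^1$-ball around $p$ of radius $R-1=2/(\Gamma-1)$. Cauchy's estimates therefore give, for $\varphi\in\mathcal B_\Gamma$ and $\sum_av_a=0$,
$$|D\varphi(p)v|\le\tfrac12(\Gamma-1)\|v\|_1,\qquad|D^2\varphi(p)[v,v]|\le\tfrac12(\Gamma-1)^2\|v\|_1^2.\tag{A.1}$$
We also use Markov's inequality: a polynomial of degree $J$ on an interval of length $l$ satisfies $\sup|Q'|\le(2J^2/l)\sup|Q|$.

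### A.1 Proof of Theorem 3.1

Fix $x$, and take expectations over $U$ given $X=x$. Let $\tau=\sigma(h(x,U))$, and let $\mathcal T$ be the closure of its range. Then $\mathcal T$ is a compact subset of the interior of $\Delta$, and $\tau_a\tau_b'\le\Gamma\tau_a'\tau_b$ for all $\tau,\tau'\in\mathcal T$.

**Step 1. A real inequality.** If $v\in\mathbb R^d$ and $\langle v,\tau'\rangle=0$ for some $\tau'\in\mathcal T$, then
$$R\,\langle v,\tau\rangle\le\langle|v|,\tau\rangle\quad\text{for all }\tau\in\mathcal T.\tag{A.2}$$
Indeed, $\langle v^+,\tau\rangle\langle v^-,\tau'\rangle\le\Gamma\langle v^+,\tau'\rangle\langle v^-,\tau\rangle$. For $v\neq0$, the two factors involving $\tau'$ are equal and positive. Thus $\langle v^+,\tau\rangle\le\Gamma\langle v^-,\tau\rangle$, which is (A.2).

**Step 2. The complex share map.** Let $\mathcal W$ be the set of $w\in\mathbb C^d$, modulo nonzero scalars, such that
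$$\operatorname{Re}\big(\langle w,\tau\rangle\overline{\langle w,\tau'\rangle}\big)>0\quad\text{for all }\tau,\tau'\in\mathcal T.$$
Normalizing $\langle w,\tau_0\rangle=1$ for a fixed $\tau_0\in\mathcal T$ identifies $\mathcal W$ with an open subset of $\mathbb C^{d-1}$. After multiplying $w\in\mathcal W$ by a scalar, all values $\langle w,\tau\rangle$ lie in the first quadrant. Hence $\beta_a(w)=\mathbb E[\tau_a/\langle w,\tau\rangle]$ is nonzero.

Define $H_a(w)=w_a\beta_a(w)$. The map $H$ is scale invariant and holomorphic, and its coordinates sum to one. Let $\mathcal G=H^{-1}(D_\Gamma)$.

**Step 3. The map $H:\mathcal G\to D_\Gamma$ is proper.** Suppose $w^j\in\mathcal G$ and $H(w^j)\to p\in D_\Gamma$. Scale $w^j$ so that $\|w^j\|_1=1$ and $\phi_j=\langle w^j,\tau\rangle$ lies in the first quadrant for all $\tau\in\mathcal T$. Along a subsequence, $w^j\to w$. Put $\phi=\langle w,\tau\rangle$. It suffices to show that $w\in\mathcal W$.

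The quadrant condition gives $|\beta_a(w^j)|\ge\mathbb E[\tau_a/|\phi_j|]/\sqrt2$. So $\mathbb E[1/|\phi_j|]$ is bounded, and $\phi\ne0$ almost surely by Fatou's lemma. By the Cauchy–Schwarz inequality,
$$|w_a^j\beta_a|\ge|\operatorname{Re}w^j_a||\operatorname{Re}\beta_a|+|\operatorname{Im}w^j_a||\operatorname{Im}\beta_a|,\qquad\beta_a=\beta_a(w^j).$$
Summing over $a$ and applying Fatou's lemma again yields
$$\|p\|_1\ge\mathbb E\,\frac{\langle|\operatorname{Re}w|,\tau\rangle\operatorname{Re}\phi+\langle|\operatorname{Im}w|,\tau\rangle\operatorname{Im}\phi}{|\phi|^2}.\tag{A.3}$$

Suppose $w\notin\mathcal W$. Then two values of $\phi$ in the closed first quadrant are orthogonal. Hence $\operatorname{Re}\phi$ and $\operatorname{Im}\phi$ each vanish somewhere on $\mathcal T$. Applying (A.2) to $\operatorname{Re}w$ and $\operatorname{Im}w$ shows that the numerator in (A.3) is at least $R|\phi|^2$. This contradicts $\|p\|_1<R$.

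**Step 4. Inversion.** A proper holomorphic map between connected open subsets of $\mathbb C^{d-1}$ is onto. All its regular values have the same number of preimages, and no value has more. If it is injective, it is biholomorphic (Rudin, 1980, §15.1).

Each component of $\mathcal G$ therefore maps onto the convex set $D_\Gamma$. Since every $\beta_b$ is nonzero, the only preimage of $\iota_1$ is $w=\iota_1$. Thus $\mathcal G$ is connected. In the chart $w_1=1$, the Jacobian at this point is $\operatorname{diag}(\beta_b)_{b\ne1}$, which is invertible. Hence $H:\mathcal G\to D_\Gamma$ is biholomorphic.

**Step 5. The outcome curves.** Let $y(U)=\mathbb E[Y(a)\mid X=x,U]$. For $w=H^{-1}(p)$, define
$$\mu_a(x,p)=\mathbb E\big[y(U)\tau_a/\langle w,\tau\rangle\big]\big/\beta_a(w).$$
This is holomorphic, and it is real at real $p$ by conjugation symmetry. The numbers $\zeta_\pm=\mathbb E[(1\pm y)\tau_a/\langle w,\tau\rangle]$ lie in one closed quadrant. Thus $|\mu_a|=|\zeta_+-\zeta_-|/|\zeta_++\zeta_-|\le1$. At $p=\iota_a$ we have $w=\iota_a$, so $\mu_a=\mathbb E\,y(U)$.

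The positive vector $w=e^{g(x,z)}$ belongs to $\mathcal G$. With $\tilde p=H(w)=\mathbb E\,\sigma(g+h)$, we have $\mathbb E[y\,\sigma_a(g+h)]=\tilde p_a\mu_a(x,\tilde p)$. Assumption 2.1 gives $e(x,z)=\mathbb E\,e_o$ and $m_a(x,z)=\mathbb E[y\,e_{o,a}]$. Hence $\|e-\tilde p\|_1$ and $|m_a-\tilde p_a\mu_a(x,\tilde p)|$ are both at most $\mathbb E\|e_o-\sigma(g+h)\|_1$. Now use (A.1) and average over $(X,Z)$ to obtain (3.1). ∎

### A.2 Proof of Theorem 3.2

Constants and neighborhood sizes in this proof depend only on $(d,\rho,M)$.

**Step 1. An inversion principle.** Suppose $\Theta$ is holomorphic and bounded near $\Delta$, maps $\Delta$ bijectively onto itself, and has $|\det D\Theta|\ge c$ on $\Delta$. Then its inverse extends holomorphically and boundedly to a neighborhood whose size depends only on these bounds.

To see this, the inverse function theorem gives local inverses on balls of a common radius around the points of $\Delta$. By connectedness, each agrees on $\Delta$ with the continuous real inverse. Two overlapping balls share a relatively open part of $\Delta$, so the local inverses agree by the identity theorem.

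**Step 2. Individual choices.** Fix $x$ and $u$. For $q\in\Delta$, let $s_u(q)$ maximize $-\sum_as_a\log(s_a/q_a)-\Phi(s)$. Then $e_o=s_u(\sigma(g))$. The first-order conditions on each face show that $s_u$ is the inverse of
$$\Theta_a(s)=s_ae^{\partial_a\Phi(s)}\Big/\sum_bs_be^{\partial_b\Phi(s)},$$
where the gradient is taken in $\{v:\sum_av_a=0\}$. In particular, $s_{u,a}/q_a$ is bounded above and below.

At interior points, $Ds_u=A_u^{-1}A_0$. Here $A_0$ and $A_u$ are the symmetric operators on that tangent space with quadratic forms $\sum_av_a^2/q_a$ and $\sum_av_a^2/s_{u,a}+D^2\Phi[v,v]$. Convexity and Cauchy's estimates give $A_0/C\le A_u\le CA_0$. So Step 1 applies to $\Theta$, and $s_u$ extends to a neighborhood independent of $u$.

**Step 3. Aggregation.** Let $\bar s=\mathbb E\,s_U$. Its Jacobian $\mathbb E[A_U^{-1}]A_0$ has determinant bounded below. It maps each open face of $\Delta$ into itself. On that face its derivative in $\log q$, modulo constants, is positive definite, so it is injective. Its image in the open face is open, and is relatively closed by compactness of $\Delta$. Hence $\bar s$ is a bijection of $\Delta$, and Step 1 applies again.

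With $q=\bar s^{-1}(p)$, define
$$\mu_a(x,p)=\frac{\mathbb E[y(U)\,s_{U,a}(q)/q_a]}{\mathbb E[s_{U,a}(q)/q_a]}.$$
The formula for $\Theta$ shows that $s_{u,a}/q_a$ is holomorphic near $\Delta$ and equals one at $\iota_a$. Thus (3.1) holds with $\eta=0$. The function $\mu_a$ is holomorphic and bounded near $\Delta$, and $|\mu_a|\le1$ on $\Delta$. So $|\mu_a|\le2$ on a smaller neighborhood, which contains $D_\Gamma$ for large $\Gamma$. ∎

### A.3 Proof of Lemma 3.1

Since $|k|\le2L(k)$, taking $\varphi=1$ gives $b_a(k)\ge1-2L(k)$. This proves the lower bound.

For the upper bound, fix $\varphi\in\mathcal B_\Gamma$. Let $\|\varphi\|_*$ be the supremum of $\int k\varphi$ over admissible $k$ with $L(k)\le1$.

**Step 1. Extrapolation along a line.** Define $p(s)$ by $p_a=s$ and $p_b=(1-s)\kappa_b/\sum_{b'\ne a}\kappa_{b'}$ for $b\ne a$. This maps $E_\Gamma$ into $D_\Gamma$, $I_a$ into $S$, and $1$ to $\iota_a$. The maximum principle for $\log|\varphi(p(s))|$ gives
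$$|\varphi(\iota_a)|\le\big(\sup_S|\varphi|\big)^\omega\le\delta^\omega+\delta^{\omega-1}\sup_S|\varphi|.$$

**Step 2. Bounding the supremum.** Fix $p\in S$. Put $\theta=\min\{1,(R-1)/4\}$ and $S'=p+\theta(S-p)$. The Taylor polynomial $Q$ of degree $J$ at $p$ satisfies $|\varphi-Q|\le2^{-J}$ on $S'$.

Let $|Q|$ attain its maximum $M'$ over $S'$ at $p^*$. By Markov's inequality on segments from $p^*$, $Q$ has constant sign and $|Q|\ge M'/2$ on $S''=p^*+(S'-p^*)/(4J^2)$. The function $\operatorname{dist}(\cdot,\Delta\setminus S'')$ is admissible, is 1-Lipschitz, and has integral $c(\theta/J^2)^d$. Testing against it gives
$$|\varphi(p)|\le M'\le CJ^{2d}\|\varphi\|_*+2^{1-J}.$$

**Step 3. Duality.** Take $J=\lceil\log_2(2/\delta)\rceil$ and $L^*=CJ^{2d}\delta^{\omega-1}$. Steps 1 and 2 give $\varphi(\iota_a)-L^*\|\varphi\|_*\le2\delta^\omega$. The set $\{k:L(k)\le L^*\}$ is compact and convex, and $\mathcal B_\Gamma$ is convex and symmetric. By the minimax theorem, some $k$ in this set has $b_a(k)\le2\delta^\omega$. ∎

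### A.4 Proofs of Lemma 4.1 and Theorem 4.1

Write $L=L(k_a)$ and $\Omega=\Omega_\Gamma(\delta)$. The function $\hat\alpha_a(x,\cdot)$ is bounded by $CL$ and is $CL$-Lipschitz. Let $\alpha_a$ be its counterpart with the true $\nu$.

Condition on the training folds. By (A.1), the bracket in $\psi_a$ has conditional mean, given $(X,Z)$,
$$m_a-\hat f_a(X,P)+O(\Gamma^2\|\hat P-P\|_1^2).$$
In the leading term, replace $\hat\alpha_a(X,\hat P)$ by $\alpha_a(X,P)$. This costs at most $CL\varepsilon_m(\varepsilon_e+\varepsilon_\nu)$ in mean absolute value. Then replace $m_a$ by $P_a\mu_a(X,P)$, which costs at most $CL\Gamma\eta$. Therefore
$$\mathbb E[\psi_a\mid X]=\hat\mu_a(X,\iota_a)+\int k_a(\mu_a-\hat\mu_a)\,dp+\mathrm{rem},\qquad\mathbb E|\mathrm{rem}|\le CL\Gamma^2(\eta+\varepsilon).$$
Since $\mu_a-\hat\mu_a\in3\mathcal B_\Gamma$, the first two terms sum to within $3b_a(k_a)$ of $\mu_a(X,\iota_a)$. The expected supremum of the bias over all policies is thus at most $C\Gamma^2\Omega$.

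Next, $|\psi_a|\le1+C\Gamma L\le C\Gamma\Omega/\delta$. Apply the maximal inequality for VC classes within each fold (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). The expected supremum of the centered process is at most $C\Gamma(\Omega/\delta)\sqrt{V/n}$. This proves part 1.

For a known design the scores are independent, and McDiarmid's inequality adds $C\Gamma(\Omega/\delta)\sqrt{\log n/n}$. This proves part 2. Theorem 4.1 follows from Theorem 3.1, Lemma 3.1 and $\mathrm{Reg}(\hat\pi)\le2\sup_\Pi|\hat W-W|$. ∎

### A.5 Proof of Theorem 4.2

Fix a treatment $a$. A *type* consists of a law for a binary $U$, a function $h$ obeying the $\Gamma$ bound, and a function $y(U)\in[-1,1]$. Section A.1 assigns it a curve $\mu_a$. Every type can produce every interior share vector $p$. Indeed, the normalized $w=H^{-1}(p)$ is real, so $\beta_b>0$ and $w_b=p_b/\beta_b>0$, and we may take $g=\log w$.

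A *mixture curve* is an integral of such curves against a signed measure of total variation at most one. Absorbing signs into $y$ and adding a type with $y=0$, we may take the measure to be a probability.

**Lemma A.1.** Suppose $\Pi$ shatters $V$ cells, $Z$ is independent of $X$, and $P=e(Z)$ is interior. Let $\varphi$ be a mixture curve. The minimax regret is at least $|\varphi(\iota_a)|/8$ if either of the following holds almost surely:

1. $|\varphi(P)|\le\sqrt{V/(4n)}$;
2. $P\in S$ and $|\varphi(P)|\le\min\{\eta/2,\min_b\kappa_b\}$.

*Proof.* Give each cell mass $1/V$ and an independent uniform sign $\xi_j$. Split each cell into $N$ pieces of equal mass, and draw an independent type for each piece. In cell $j$, let $Y(a)\in\{\pm1\}$ have conditional mean $\xi_jy(U)/2$. Let $Y(b)=0$ for $b\ne a$. Every realization satisfies the model with $\eta=0$.

With probability at least $1-n^2/N$, no piece is sampled twice. On that event the data behave as independent draws in which $A\sim P$ and, given $A=a$ in cell $j$, $Y$ has mean $\xi_j\varphi(P)/2$. The unsampled pieces have mass at least $1-n/N$, and their types are independent of the data.

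Compare any rule with a policy that assigns $a$ on cell $j$ exactly when $\xi_j\varphi(\iota_a)>0$. As $N\to\infty$, the Bayes regret is at least $|\varphi(\iota_a)|/2$ times the smallest average error in testing the signs. Flipping one sign gives Kullback–Leibler divergence at most $\frac{4n}{3V}\mathbb E\varphi(P)^2\le\frac13$. By Pinsker's inequality, each testing error is at least $1/4$. This proves case 1.

For case 2, replace the type of each piece, with probability $1/2$, by the following. Let $U=\pm1$ be equally likely, $y(U)=U$, and $e_{o,a}=p_a(1-U\varphi(p))$. Share the remaining probability in proportion to $(p_b)_{b\ne a}$. Then $\|e_o-p\|_1\le\eta$, so Assumption 2.2 holds with $h=0$ on these pieces. Their observed curve is $-\varphi$, while $\mathbb E\,y(U)=0$.

The limiting data law no longer depends on the signs, so each testing error is $1/2$. The average effect in cell $j$ is $\xi_j\varphi(\iota_a)/4$, which gives the claim. ∎

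Let $t=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$, and let $T_i$ be the Chebyshev polynomials. Since $R=(t+t^{-1})/2$, $E_\Gamma$ is the Bernstein ellipse of $[0,1]$ with parameter $1/t$.

**Lemma A.2.** A real polynomial $\sum_ib_iT_i(2p_a-1)$ is a mixture curve if $3\sum_i(i+1)^4t^{-i}|b_i|\le1$.

*Proof.* Write $p$ for $p_a$. Let $U\sim\mathrm{Bernoulli}(q)$, $y(U)=U$, $h_a=U\log\Gamma$, and $h_b=0$ for $b\neq a$. The curve $\mu_q(p)=\mathbb P(U=1\mid A=a)$ is the solution $s$ of
$$q=ps+(1-p)\gamma(s),\qquad\gamma(s)=\frac{s}{s+\Gamma(1-s)}.$$
For a polynomial $G$, a change of variables and integration by parts give
$$\mathcal KG(p):=G(1)-\int_0^1\mu_q(p)G'(q)\,dq=\int_0^1G\big(ps+(1-p)\gamma(s)\big)\,ds.$$
As $\mu_1\equiv1$, $\mathcal KG$ is a mixture curve whenever its cost $|G(1)|+\int_0^1|G'|$ is at most one.

The function $F(p,q)=p\mu_q(p)$ is the corner entry of the $2\times2$ table with margins $p,q$ and odds ratio $\Gamma$. This is the copula of Plackett (1965), which is smooth and symmetric. Hence the operator
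$$G\mapsto(p\,\mathcal KG)'=\int_0^1\partial_p\partial_qF(p,q)\,G(q)\,dq$$
is symmetric on $L^2[0,1]$. It does not raise the degree of a polynomial. The shifted Legendre polynomials $\ell_k$, normalized by $\ell_k(1)=1$, are therefore eigenfunctions. Comparing leading coefficients gives the eigenvalues
$$\lambda_k=(k+1)\int_0^1(s-\gamma(s))^k\,ds\ge t^k.$$
The inequality holds because $s-\gamma(s)$ is concave, vanishes at both endpoints and has maximum $t$. It thus dominates a tent function of height $t$.

Given a polynomial $Q$, write $(pQ)'=\sum_ka_k\ell_k$. Then $Q=\mathcal KG$ with $G=\sum_ka_k\ell_k/\lambda_k$. Since $\int_0^1|\ell_k'|\le2k$, the cost is at most $\sum_k(2k+1)t^{-k}|a_k|$.

For $Q=T_i(2p-1)$ we have $|(pQ)'|\le1+2i^2$, so $\sum_ka_k^2/(2k+1)\le(1+2i^2)^2$. Also $\sum_{k\le i}(2k+1)^3\le2(i+1)^4$. By the Cauchy–Schwarz inequality, the cost is at most $3(i+1)^4t^{-i}$. ∎

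**Completing the proof.** Choose $a$ with $u_a(1)=\omega$. The doubly connected domain $E_\Gamma\setminus I_a$ has a conformal map $\Psi$ onto an annulus $\{\varrho<|\zeta|<1\}$ with $|\Psi|=\varrho^{u_a}$. Rotate it so that $\Psi(1)=\varrho^\omega$.

Let $\varphi_j$ be the Cauchy integral of $\Psi^j$ over contours near $\partial E_\Gamma$. It is holomorphic in $E_\Gamma$. Shrinking the inner contour in Cauchy's formula to $I_a$ gives
$$|\Psi^j(s)-\varphi_j(s)|\le\varrho^j/\operatorname{dist}(s,I_a).$$
So $|\varphi_j|\le C$ on $E_\Gamma$ by the maximum principle, and $\operatorname{Re}\varphi_j(1)\ge\varrho^{j\omega}-C\varrho^j$.

Comparison with the Green function gives $1-u_a\le CG_a\le C\sqrt{\operatorname{dist}(\cdot,I_a)}$. For large $j$, it follows that $|\Psi^j|\le C\varrho^j$ on the curve at distance $j^{-2}$ from $I_a$. The maximum principle then yields $\sup_{I_a}|\varphi_j|\le Cj^2\varrho^j$.

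By Bernstein's bound, the Chebyshev coefficients of $\varphi_j$ satisfy $|b_i|\le Ct^i$. Take their real parts and truncate at degree $\lceil j\log\varrho/\log t\rceil$. The truncation error on $[0,1]$ is at most $C\varrho^j$. After division by $Cj^5$, Lemma A.2 gives a mixture curve $\varphi$ with
$$\sup_S|\varphi|\le Cj^{-3}\varrho^j,\qquad\varphi(\iota_a)\ge cj^{-5}\varrho^{j\omega}$$
for all large $j$.

Take $j=\lceil\log\delta/\log\varrho\rceil$. For small $\delta$, the first bound is at most $\min\{\delta/4,\min_b\kappa_b\}$. One of $\eta$ and $\sqrt{V/n}$ is at least $\delta/2$, so Lemma A.1 applies. ∎

### A.6 Proof of Theorem 4.3

Let $\Gamma$ be the value in Assumption 2.2, or the value from Theorem 3.2. Regret is at most two, so we may assume that $\delta<1$ and $N\ge\Gamma$. Let $j^*$ be the first index with $\Gamma_{j^*}\ge\Gamma$.

Lemma 4.1 applies to every $j\ge j^*$. With probability at least $1-N^2/n^2$, all these estimates are within $r_j$ of $W$. On that event $\hat\jmath\le j^*$, and the selected estimate $\hat W_i$ is within $r_i+2r_{j^*}\le3r_{j^*}$ of $W$. The expected regret is therefore at most $6r_{j^*}+2N^2/n^2$.

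It remains to compare exponents. The function $\operatorname{arccosh}(|s|+|1-s|)$ is harmonic off $[0,1]$, so
$$u_a(s)\le1-\frac{\operatorname{arccosh}(|s|+|1-s|)}{\operatorname{arccosh}R}.$$
On $\partial E_{\Gamma_{j^*}}$ the right side is at most $C_\Gamma/N$. The maximum principle gives $\omega(\Gamma_{j^*})\ge\omega(\Gamma)-C_\Gamma/N$. Since $\delta\ge n^{-1/2}$, the factor $\delta^{-C_\Gamma/N}$ is bounded. Lemma 3.1 now proves part 1, and part 2 with any $0<\gamma<\omega(\Gamma)/2$. ∎

### A.7 Proof of Theorem 4.4

Fix $a$. Polynomials below are in the variables $(p_b)_{b\ne a}$, and $\|Q\|$ is the sum of the absolute values of the coefficients.

**Step 1. Mixture curves approximate multivariate polynomials.** Consider the types with $U\sim\mathrm{Bernoulli}(q)$, $y(U)=U$ and $h_b=U\log(1+\theta_b)$, where $\theta_a=0$ and $0\le\theta_b\le\Gamma-1$. The curve is the solution $s\in[0,1]$ of
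$$q=\sum_bp_b\frac{s(1+\theta_b)}{1+s\theta_b}.$$
By the implicit function theorem, $s$ is holomorphic in $(q,\theta)\in\mathbb C^d$ and bounded by one on a polydisc of radius $2r$ around zero. Here $0<r\le\min\{1,\Gamma-1\}$ can be chosen independently of $p\in\Delta$. Its Taylor polynomial of total degree $N$ has error at most $2^{-N}$ on $[0,r]^d$.

At $q=0$, $\partial_qs=1/(1+\langle\theta,p\rangle)$. So the coefficient of $q\theta^\alpha$ in $s$ is $(-1)^{|\alpha|}(|\alpha|!/\alpha!)\,p^\alpha$.

Let $k<N$ and $\lambda=(r/(2N^2))^{k+1}$. By Markov's inequality, a coefficient of order at most $k+1$ of a polynomial of degree $N$ is bounded by $1/\lambda$ times its supremum on $[0,r]^d$. The Hahn–Banach theorem represents that coefficient by a signed measure on the cube with total variation at most $1/\lambda$. Hence, whenever $\deg Q\le k$ and $\|Q\|\le1$, there is a mixture curve $\varphi$ with
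$$\sup_\Delta|\varphi-\lambda Q|\le2^{-N}.\tag{A.4}$$

**Step 2. A polynomial that is small on the design.** Take $k=\lceil CN^{d_Z/(d-1)}\rceil$, so that $\binom{k+d-1}{d-1}>N^{d_Z}$. Counting dimensions gives $Q_N$ of degree at most $k$, with $\|Q_N\|=1$, such that the tensor Chebyshev coefficients of $Q_N\circ e^\circ$ vanish whenever all indices are below $N$. This composition is holomorphic and bounded by $C^k$ on a fixed product of ellipses. Therefore $|Q_N\circ e^\circ|\le C^ke^{-cN}$ on $[0,1]^{d_Z}$.

**Step 3. Its value at the vertex.** Let $K=[-1,1]^{d-1}$. Markov's inequality gives $\sup_K|Q_N|\ge N^{-Ck}$. The Remez inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_K|Q|\le\big(4(d-1)|K|/|F|\big)^k\sup_F|Q|$$
for polynomials of degree at most $k$ and sets $F\subset K$ of positive measure. For large $C'$, the set where $|Q_N|\le N^{-C'k}$ thus has measure at most $N^{-2}$ in $K$. By the Borel–Cantelli lemma, almost every small $v$ satisfies $|Q_N(-v)|\ge N^{-C'k}$ for all large $N$.

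Apply (A.4) to $Q(p)=2^{-k}Q_N(p-v)$, which has $\|Q\|\le1$. Since $k\log N=o(N)$, the resulting mixture curve satisfies $|\varphi(P)|\le e^{-cN}$ and $|\varphi(\iota_a)|\ge N^{-Ck}$ for large $N$. Take $N=\lceil C\log n\rceil$ and apply Lemma A.1 with $V=1$. ∎
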